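\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\def\R{\mathbb R}\def\E{\mathbb E}\def\P{\mathbb P}\def\N{\mathcal N}
\def\cB{\mathcal B}\def\fb{\mathfrak b}\def\eps{\varepsilon}
\def\sH{\mathsf H}\def\sh{\mathsf h}\def\sw{\mathsf w}
\def\sx{\mathsf x}\def\sz{\mathsf z}\def\st{\mathsf t}\def\sq{\mathsf s}
\def\wk{\mathsf{wk}}\def\str{\mathsf{str}}
\DeclareMathOperator{\Tr}{Tr}\DeclareMathOperator{\corr}{corr}
\DeclareMathOperator{\sech}{sech}
\newcommand{\av}[1]{\langle#1\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\title{Universality of Randomly Initialized Approximate Message Passing\\ for Phase Retrieval}
\author{Claude}
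\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Shen and Xu proved that Bayes-optimal approximate message passing (AMP), started at random, reaches the thresholds $\delta_\wk=1/2$ and $\delta_\str\approx1.13$ of Gaussian phase retrieval. They left non-Gaussian designs open. We prove that the same algorithm reaches both thresholds for every design with independent standardized entries and bounded moments, provided the signal is delocalized. Several of the conclusions also strengthen their Gaussian theorem. Between the thresholds, state evolution holds at all times, instead of up to time $n^{1/3}/\mathrm{polylog}(n)$, and the iterates converge geometrically. Above $\delta_\str$, the error falls to $n^{-c}$ in $O(\log n)$ steps. Weak recovery takes at most $\log d/\log(2\delta)+O_{\P}(1)$ steps, and the ratio $\delta=\delta_\str$ is covered. The main tool is a universality theorem for polynomially many AMP iterations under a Bolthausen-type condition. It rests on a bound for the number of small singular values of the linearized recursion that is uniform over all stable choices of weights.
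\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Noiseless phase retrieval asks for a vector $\theta\in\R^d$ with $\|\theta\|=\sqrt d$, up to sign, given the rows $x_i$ of a matrix $X\in\R^{n\times d}$ and
\[
y_i=(x_i^\top\theta)^2,\qquad i=1,\dots,n .
\]
We keep $\delta=n/d$ fixed. For Gaussian $X$, positive correlation with $\theta$ becomes possible at $\delta_\wk=1/2$ \cite{MM}, and the state evolution of Bayes-optimal AMP predicts full recovery above $\delta_\str\approx1.13$ \cite{BKM}.

Chen, Shen and Xu \cite{CSX} showed that AMP needs no informative start to reach these thresholds. From $v^0\sim\N(0,I_d)$ it attains constant correlation in $O(\log n)$ steps when $\delta>1/2$. It then follows state evolution until time $n^{1/3}/\mathrm{polylog}(n)$ if $\delta<\delta_\str$, and attains each fixed accuracy if $\delta>\delta_\str$. Their proof builds $X$ along the trajectory, which requires Gaussian entries. They observe the same thresholds in simulations with Rademacher entries and list universality as an open problem.

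Known universality theorems do not settle it. The initial overlap has order $n^{-1/2}$, so the algorithm needs order $\log n$ steps, during which it amplifies microscopic fluctuations to macroscopic size. The problem is therefore the following.
\begin{quote}\emph{Does the phase diagram of randomly initialized AMP survive when the design is not Gaussian?}\end{quote}
We show that it does, for the unmodified algorithm of \cite{CSX}. Theorem~\ref{thm:main} is the full version of the next statement.

\begin{theorem}[Informal]
Let $\sqrt d\,X$ have independent standardized entries with bounded moments, let $\theta$ be delocalized, and let $\delta>1/2$. With high probability:
\begin{itemize}
\item (Weak recovery) The correlation reaches a positive constant by time $\log d/\log(2\delta)+O_\P(1)$.
\item (Intermediate recovery) If $\delta<\delta_\str$, the Gaussian state evolution is accurate to $n^{-c}$ at every later time, and the iterates converge.
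\item (Strong recovery) If $\delta>\delta_\str$, the correlation reaches $1-n^{-c}$ in $O(\log n)$ steps.
\end{itemize}
\end{theorem}

The proof follows the overlap $\rho_t=\av{v^t,\theta}/d$ through the three phases identified in \cite{CSX}.
\begin{itemize}
\item \emph{Phase I.} Here $\rho_t$ is smaller than the error in our state evolution. We instead apply state evolution to the rescaled difference of two trajectories. The two separate at rate $\sqrt{2\delta}$, so the values of $\rho_0$ that have not escaped lie in an exponentially short interval.
\item \emph{Phase II.} Once $|\rho_t|$ exceeds a small negative power of $n$, the scalar recursion carries it to a constant.
\item \emph{Phase III.} Above $\delta_\str$ the growth continues. Below $\delta_\str$ we compare two trajectories again, and find that a power of the AMP map is a contraction on a ball that the iterates enter.
\end{itemize}

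\noindent\textbf{Further related work.}
\begin{itemize}
\item \emph{Long horizons for Gaussian matrices.} Li and Wei \cite{LW22,LW24} treat polynomially many iterations. Li, Fan and Wei \cite{LFW} analyze a random start in $\mathbb Z_2$ synchronization by anti-concentration. Celentano, Fan and Mei \cite{CFM} obtain convergence of AMP at finite $n$ from local contraction, as we do in the last step. The stability condition goes back to Bolthausen \cite{Bol}, and its time-dependent form appears in \cite{CSX}.
\item \emph{Universality.} For a fixed number of iterations see \cite{BLM15,CL,DLS,WZF} and the recent \cite{DK,NLS}. The quantitative results of Han \cite{Han} and Kogan \cite{Kog} allow at most logarithmically many. Jones and Pesenti \cite{JP} reach polynomially many for debiased power iteration, which is linear. Our removal of rows is a block version of the leave-one-out analysis of Bao, Han and Xu \cite{BHX}. Restoring independence by a union bound over short descriptions is a familiar idea in adaptive data analysis \cite{DFH}.
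\end{itemize}

\noindent\textbf{Paper organization.} Section~\ref{sec:main} contains the main theorem. Section~\ref{sec:gen} states the general universality theorem, and Section~\ref{sec:proof} applies it phase by phase. The deferred proofs are in Appendices~\ref{app:gen} and~\ref{app:pr}.

\medskip\noindent\textbf{Notation.} The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We write $\eta=X\theta$, $P^\perp$ for the projection onto $\theta^\perp$, and $\av{\cdot}$ for an average over $i\le n$. The variables $G,Z$ are independent standard Gaussians. Constants $c,C>0$ do not depend on $n$ and may change between lines. Throughout, $n$ is sufficiently large.

\section{Main result}\label{sec:main}

\subsection{AMP and state evolution}

\begin{assumption}\label{ass}
We have $X_{ij}=\xi_{ij}/\sqrt d$, where the $\xi_{ij}$ are independent with mean $0$, variance $1$, and $\E|\xi_{ij}|^p\le M_p$ for every $p$, with $M_p$ independent of $n$. The signal is deterministic, with $\|\theta\|=\sqrt d$ and $\|\theta\|_\infty\le d^{1/2-\kappa}$ for a fixed $\kappa\in(0,1/40]$.
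\end{assumption}

Some delocalization is necessary: for Rademacher entries and $\theta=\sqrt d\,e_j$, all $y_i$ equal $1$. For Gaussian entries one may rotate $\theta$ to the all-ones vector, so every signal is covered.

For $\nu\ge0$ let
\[
g_\nu(\eta,u)=(1+\nu)\,\eta\,\frac{\tanh(\sqrt\nu\,\eta u)}{\sqrt\nu}-u,\qquad g_0(\eta,u)=(\eta^2-1)u .
\]
This function is even in $\eta$, so it can be evaluated from $y=\eta^2$. Take $v^0\sim\N(0,I_d)$ independent of $X$, put $w^{-1}=0$, and iterate
\begin{equation}\label{eq:amp}
\begin{gathered}
u^t=Xv^t-w^{t-1},\qquad w^t=\beta_t\,g_{\nu_t}(\eta,u^t),\qquad
v^{t+1}=X^\top w^t-\delta\beta_t\av{\partial_ug_{\nu_t}(\eta,u^t)}\,v^t,\\
\nu_t=\big(\|u^t\|^2/n-1\big)\vee n^{-1/2},\qquad \beta_t=\sqrt d\,/\,\|g_{\nu_t}(\eta,u^t)\| .
\end{gathered}
\end{equation}
This is the algorithm of \cite{CSX}, where $\nu_t$ is written $\hat\mu_t^2$. We set $\beta_t=0$ if its denominator vanishes, which will not happen at the times we consider. Define
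\[
\rho_t=\frac{\av{v^t,\theta}}d,\qquad S_t=\frac{\|P^\perp v^t\|^2}d,\qquad
\corr(v^t,\theta)^2=\frac{\av{v^t,\theta}^2}{\|v^t\|^2\|\theta\|^2}=\frac{\rho_t^2}{\rho_t^2+S_t}.
\]
The state evolution map and the strong threshold are
\begin{gather*}
F(\mu)=\delta(1+\mu)\big((1+\mu)m(\mu)-\mu\big),\qquad m(\mu)=\E\big[G^2\tanh^2(\mu G^2+\sqrt\mu\,GZ)\big],\\
\delta_\str=\sup_{\mu>0}\delta\mu/F(\mu).
\end{gather*}
For $1/2<\delta\le\delta_\str$ let $\mu_\infty$ be the smallest positive fixed point of $F$. Lemma~\ref{lem:scalar} shows that it exists, and that $F'(\mu_\infty)<1$ when $\delta<\delta_\str$.

\begin{theorem}\label{thm:main}
Let $\delta>1/2$ and let Assumption~\ref{ass} hold. There are constants $c_\wk,c,C>0$, depending only on $\delta$, $\kappa$ and $(M_p)$, with the following properties. Put $\tau=\inf\{t:|\rho_t|\ge c_\wk\}$, $\mu_\tau=\rho_\tau^2$ and $\mu_{t+1}=F(\mu_t)$.
\begin{itemize}
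\item \textnormal{\textbf{Weak recovery.}} For every $t\ge0$,
\begin{equation}\label{eq:tail}
\P(\tau>t)\le C\sqrt d\,(2\delta)^{-t/2}+Cn^{-10}.
\end{equation}
\end{itemize}
With probability at least $1-Cn^{-10}$ we have $\tau\le C\log n$ and $|S_\tau-1|\le Cn^{-c}$, and the following statements hold.
\begin{itemize}
\item \textnormal{\textbf{Intermediate recovery.}} If $\delta<\delta_\str$, then for all $t\ge\tau$,
\begin{equation}\label{eq:track}
|\rho_t^2-\mu_t|+|S_t-1|\le Cn^{-c},
\end{equation}
and $|\mu_t-\mu_\infty|\le Ce^{-c(t-\tau)}$. The iterates converge to a vector $v^\infty$. For any fixed $\gamma\in(\sqrt{F'(\mu_\infty)},1)$, with $C$ also depending on $\gamma$,
\begin{equation}\label{eq:conv}
\|v^t-v^\infty\|\le n^C\gamma^t\qquad\text{for all }t\ge C\log n .
\end{equation}
\item \textnormal{\textbf{Critical ratio.}} If $\delta=\delta_\str$, then \eqref{eq:track} holds for $\tau\le t\le n^c$, and $\mu_t\uparrow\mu_\infty<\infty$.
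\item \textnormal{\textbf{Strong recovery.}} If $\delta>\delta_\str$, then with $a_\delta=(1+\delta/\delta_\str)/2>1$,
\begin{equation}\label{eq:strong}
1-\corr(v^t,\theta)^2\le Ca_\delta^{-(t-\tau)}\qquad\text{for }\tau\le t\le\tau+c\log n .
\end{equation}
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor}
With probability at least $1-Cn^{-10}$ the following holds. If $1/2<\delta<\delta_\str$, then
\[
\sup_{t\ge C\log n}\Big|\corr(v^t,\theta)^2-\frac{\mu_\infty}{1+\mu_\infty}\Big|\le Cn^{-c}.
\]
If $\delta>\delta_\str$, then $\corr(v^t,\theta)\ge1-Cn^{-c}$ for some $t\le C\log n$.
\end{corollary}

Three comments relate this to Theorem~2.1 of \cite{CSX}.
\begin{itemize}
\item \emph{What is gained.} Gaussianity is removed at the same failure probability. The intermediate horizon becomes infinite, fixed accuracy becomes polynomial accuracy, and the bound on $\tau$ has an explicit leading constant.
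\item \emph{No numerical input.} The fixed point analysis in \cite{CSX} relies on a lemma about the shape of $F$ that is checked numerically. We prove the properties that we need.
\item \emph{Error rates.} Our exponent $c$ is small, and we have no analogue of the pathwise Gaussian decomposition of \cite{CSX}. For Gaussian designs the two theorems can be combined. Their bound $|\rho_t^2-\mu_\infty|\le C\log^{14}n/\sqrt n$ at $t=\lceil\log^2n\rceil$ extends by \eqref{eq:conv} to all later times.
\end{itemize}

\subsection{Non-asymptotic analysis of AMP}

A cavity argument deletes a few rows and expresses the true trajectory as a linear response to them. Over many iterations this response is hard to bound. Its weights depend on $X$, and near a random start it really does grow exponentially. We deal with this in two steps.
\begin{enumerate}
\item We linearize the whole recursion at once, and show that the resulting matrix has few small singular values, simultaneously for \emph{all} weights that satisfy a Bolthausen bound. The dependence of the weights on $X$ is then irrelevant.
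\item We make no attempt to control the few bad directions. We record the coordinates of the trajectory along them. There are few enough possible records for a union bound, and for each fixed record the deleted rows are independent of the approximate trajectory.
\end{enumerate}

\subsection{Further discussion}

We do not describe the iterates after time $\tau+c\log n$ when $\delta>\delta_\str$, because the derivatives of $g_\nu$ become too large for our method. In particular, we do not claim exact recovery. We have not optimized the exponents or the moment assumption. Designs with dependent entries are also outside the present argument.

\section{Non-asymptotic analysis of AMP for non-Gaussian designs}\label{sec:gen}

Let $K=n^\alpha$ for a small fixed $\alpha>0$. In this section we add to Assumption~\ref{ass} the bound $|\xi_{ij}|\le K$, which Section~\ref{sec:prelim} removes. Fix $q\in\{1,2\}$, an integer $D$, and a box $\mathcal P\subset[-K^D,K^D]^D$. We write $A\lesssim B$ if $A\le K^CB$ with $C$ depending only on $D$.

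\subsection{State evolution over a polynomial horizon}

A deterministic family of smooth functions $\phi_{t,i}(\eta,u;p)$ on $\R\times\R^q\times\mathcal P$ is \emph{regular} if all its partial derivatives of orders $0$ to $4$ are bounded by $K^D(1+|\eta|+\|u\|)^D$. Fix a regular $\R^q$-valued family $\sh$. Fix also a deterministic $\Xi\in\R^{d\times3}$ whose columns have norm at most $2\sqrt d$ and whose entries are at most $d^{1/2-\kappa}$ in absolute value.

A choice of parameters $p_t\in\mathcal P$ and inputs $P_t\in\R^{3\times q}$ with $\|P_t\|\le K$ defines a \emph{run}: $V^0=\Xi P_0$, $W^{-1}=0$, and
\begin{equation}\label{eq:run}
U^t=XV^t-W^{t-1},\qquad W_i^t=\sh_{t,i}(\eta_i,U_i^t;p_t),\qquad V^{t+1}=X^\top W^t-V^t\Gamma_t^\top+\Xi P_{t+1}.
\end{equation}
Rows are read as vectors in $\R^q$. Here $H_i^t=\nabla_u\sh_{t,i}(\eta_i,U_i^t;p_t)$ is the $q\times q$ Jacobian, and $\Gamma_t=\frac1d\sum_iH_i^t$.

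For any array $H=(H_i^s)_{i,\,s<t}$ of $q\times q$ matrices put
\[
\fb(H)^2=\max_{s\le s'<t}\ d^{-(s'-s+1)}\sum_{i_s,\dots,i_{s'}}\big\|H^{s'}_{i_{s'}}\cdots H^s_{i_s}\big\|_F^2 .
\]
For $q=1$ this is the largest product of consecutive Bolthausen multipliers $\frac1d\sum_i(H_i^s)^2$. Telescoping the products and applying Minkowski's inequality gives
\begin{equation}\label{eq:bpert}
\fb(\hat H)\le\fb(H)+t\sqrt\delta\,\max_{i,s}\|\hat H_i^s-H_i^s\|\,(1+\fb(H))(1+\fb(\hat H)).
\end{equation}
If $q=2$ and the $H_i^s$ are lower triangular, expanding the off-diagonal entry gives in the same way
\begin{equation}\label{eq:btri}
\fb(H)\le\fb_1+\fb_2+t\sqrt\delta\,\max_{i,s}\|H_i^s\|\,(1+\fb_1)(1+\fb_2),
\end{equation}
where $\fb_1,\fb_2$ belong to the two scalar arrays of diagonal entries.

\begin{definition}
A run is \emph{stable before $t$} if $\|V^s\|_F\le K^D\sqrt d$ and $\max_i\|H_i^s\|\le K^D$ for all $s<t$, and $\fb\big((H_i^s)_{s<t}\big)\le K^D$. Every run is stable before $0$.
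\end{definition}

\begin{theorem}\label{thm:gen}
Let $\phi$ be a regular scalar family, and let $\alpha$ be small enough in terms of $D$ and $\kappa$. With probability at least $1-e^{-K}$, we have $\|X\|\vee\|\eta\|_\infty\le K^2$, and the following hold for all $t\le K$ and all runs that are stable before $t$.
\begin{enumerate}
\item[(i)] For each column $a\le q$, $\ \max_i|U^t_{ia}|\le K^{C_1}\|V^te_a\|/\sqrt d+n^{-\kappa/4}$, where $C_1=C_1(D)$.
\item[(ii)] Let $(G,\mathsf U)$ be centered Gaussian with covariance $(\theta,V^t)^\top(\theta,V^t)/d$. For all $p\in\mathcal P$,
\[
\Big|\frac1n\sum_i\phi_{t,i}(\eta_i,U_i^t;p)-\frac1n\sum_i\E\,\phi_{t,i}(G,\mathsf U;p)\Big|\le n^{-\kappa/4}.
\]
\item[(iii)] If $t\ge1$ and $P_t=0$, then $\frac1d\|(V^t)^\top P^\perp V^t-(W^{t-1})^\top W^{t-1}\|\le n^{-\kappa/4}$.
\end{enumerate}
\end{theorem}

One event serves all runs. The parameters and inputs may therefore depend on the data in any way.

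\subsection{The linearized recursion}

Fix a set of rows $J\subset[n]$ and a time $t\le K$, and let $\ell=q(t+1)$. Attach a copy of $\R^\ell$ to each row site $i\in J$ and each column site $j\le d$, and call the direct sum $\mathcal Z$. Given an array $H=(H_i^s)_{i\in J,\,s<t}$, let $\sH_i$ be the $\ell\times\ell$ matrix whose only nonzero $q\times q$ blocks are $H_i^s$ in position $(s+1,s)$. Put $\bar\sH=\frac1d\sum_{i\in J}\sH_i$. For $z=((u_i),(v_j))\in\mathcal Z$ define $M=M(H)$ by
\[
(Mz)_i=u_i-\sum_jX_{ij}v_j+\sH_iu_i,\qquad (Mz)_j=v_j-\sum_{i\in J}X_{ij}\sH_iu_i+\bar\sH v_j .
\]
For an operator $R$ on $\mathcal Z$ let $\mathsf T(R)=\frac1d\sum_{j\le d}R_{jj}\in\R^{\ell\times\ell}$ be the average of its diagonal blocks at the column sites. Let $\mathcal H$ be the set of arrays with $\max\|H_i^s\|\vee\fb(H)\le K^{D+1}$.

\begin{lemma}\label{lem:unif}
There is $C_0=C_0(D)$ such that, with probability at least $1-e^{-n}$, the following holds for every $H\in\mathcal H$. At most $K^{C_0}$ singular values of $M$ are at most $K^{-C_0}$. If $R$ is obtained by inverting the other singular values and setting these to zero, then
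\[
\|\mathsf T(R)-I_\ell\|\lesssim n^{-1/10}.
\]
\end{lemma}

Both results are proved in Appendix~\ref{app:gen}.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\subsection{Preliminary results}\label{sec:prelim}

\noindent\textbf{Bounded entries.} For an entry $\xi$, let $\Omega$ be the union of $\{|\xi|>K\}$ and an independent event of probability $n^{-13}$. The moment bounds give $\E[\xi^2;|\xi|>K]\le n^{-13}$. Hence $\P(\Omega)\le2n^{-13}$ and $\E[\xi^2\mid\Omega]\le2$. On $\Omega$, replace $\xi$ by its conditional mean plus or minus its conditional standard deviation, with a fair sign. The new entries are independent, standardized and bounded by $K$. The matrix is unchanged with probability $1-Cn^{-11}$, so we assume $|\xi_{ij}|\le K$ from now on.

\medskip\noindent\textbf{The scalar map.} Put
\[
\lambda=\sqrt{2\delta},\qquad\Lambda(\nu)=F(\nu)/\nu,\qquad\Phi(\rho)=\rho\sqrt{\Lambda(\rho^2)},\qquad\cB(\nu)=F'(\nu)/\Lambda(\nu).
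\]

\begin{lemma}\label{lem:scalar}
With $g=g_{\rho^2}$ evaluated at $(G,\rho G+Z)$,
\begin{equation}\label{eq:bayes}
\delta\E g^2=\Lambda(\rho^2),\qquad\delta\E[Gg-\rho\,\partial_ug]=\rho\Lambda(\rho^2),\qquad\delta\E(\partial_ug)^2=F'(\rho^2).
\end{equation}
The functions $\Lambda$ and $\cB$ are smooth, positive and bounded on $[0,\infty)$. Moreover $\cB(0)=1$, $\max\Lambda=\Lambda(0)=2\delta$ and $\min\Lambda=\delta/\delta_\str>0$. If $1/2<\delta\le\delta_\str$, then $\mu_\infty$ exists and $\cB\le1$ on $[0,\mu_\infty]$. If also $\delta<\delta_\str$, then $\cB(\mu_\infty)=F'(\mu_\infty)<1$.
\end{lemma}

The proof is in Appendix~\ref{app:scalar}.

\medskip\noindent\textbf{The good event.} Set $\omega=n^{-\kappa/20}$, so that the error in Theorem~\ref{thm:gen} is $\omega^5$. Let $D$ be a large absolute constant. Take $\alpha$ so small that each of the finitely many powers $K^C$ below is at most $\omega^{-1/2}$.

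Write $v^0=\rho_0\theta+v_\perp$. Then $\rho_0\sim\N(0,1/d)$ is independent of $(X,v_\perp)$. Outside an event of probability $n^{-11}$ we have $|S_0-1|\le\omega^5$ and $\|v_\perp\|_\infty\le\log n$. We condition on such a $v_\perp$ and use $\theta,v_\perp$ as the first two columns of $\Xi$.

The function $x\mapsto\tanh(\sqrt x)/\sqrt x$ has bounded derivatives on $[0,\infty)$. So $h(\eta,u;p)=\beta g_\nu(\eta,u)$ is regular for $p=(\nu,\beta)\in[0,K^3]\times[0,K]$, and \eqref{eq:amp} is a run with $q=1$ while its parameters stay in this box. We apply Theorem~\ref{thm:gen} with the test functions
\begin{equation}\label{eq:tests}
u^2,\quad g_\nu^2,\quad\eta g_\nu,\quad\partial_ug_\nu,\quad(\partial_ug_\nu)^2 .
\end{equation}
We also apply it to the $O(n)$ families with $q=2$ introduced below. Let $\mathcal E$ be the intersection of all these events. It does not involve $\rho_0$, and $\P(\mathcal E^c)\le Cn^{-11}$. Until Section~\ref{sec:finish} we argue deterministically on $\mathcal E$, for arbitrary $|\rho_0|\le1$.

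Taking the inner product of \eqref{eq:amp} with $\theta$ gives the identity
\begin{equation}\label{eq:exact}
\rho_{t+1}=\sqrt\delta\,\frac{\av{\eta g}-\rho_t\av{\partial_ug}}{\av{g^2}^{1/2}},\qquad g=g_{\nu_t}(\eta,u^t).
\end{equation}
For $x=(\rho,S,\nu)$ write $\bar\phi(x)=\E\,\phi(G,\rho G+\sqrt SZ;\nu)$. Let $\Psi(x)$ be the right side of \eqref{eq:exact} with each average $\av\phi$ replaced by $\bar\phi(x)$. By \eqref{eq:bayes}, and since $g_\nu$ is even in $\eta$,
\begin{equation}\label{eq:Psi}
\Psi(\rho,1,\rho^2)=\Phi(\rho),\qquad\Psi(0,S,\nu)=0 .
\end{equation}

\begin{lemma}\label{lem:step}
Let $t+1\le K$. Suppose that
\begin{equation}\label{eq:hyp}
|\rho_s|\le K\quad\text{and}\quad\prod_{r=s}^{s'}\big(\cB(\rho_r^2)+\omega^4\big)\le K\qquad\text{for all }s\le s'\le t .
\end{equation}
Then for $s\le t$ we have $\beta_s\le C$, $\max_i|H_i^s|\le K^7$, $|S_{s+1}-1|\le\omega^5$, and
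\[
|\nu_s-\rho_s^2|+\Big|\frac1d\sum_i(H_i^s)^2-\cB(\rho_s^2)\Big|+|\rho_{s+1}-\Phi(\rho_s)|\le\omega^4 .
\]
\end{lemma}

\begin{proof}
We use induction on $s$. The conclusions at earlier times make the run stable before $s$. Theorem~\ref{thm:gen}(ii) for $u^2$ gives $\nu_s=\rho_s^2+O(\omega^5)$. The functions $\bar\phi$ are $K^C$-Lipschitz in the relevant range. Hence each average in \eqref{eq:tests} is within $K^C\omega^5$ of $\bar\phi(\rho_s,1,\rho_s^2)$. Since $\Lambda$ is bounded below, \eqref{eq:bayes} and \eqref{eq:exact} give $\beta_s\le C$ and the displayed bound. Also $|H_i^s|\le\beta_s((1+\nu_s)\eta_i^2+1)\le K^7$. So the run is stable before $s+1$, and Theorem~\ref{thm:gen}(iii) with $\|w^s\|^2=d$ bounds $S_{s+1}$.
\end{proof}

\noindent\textbf{Pairs of trajectories.} Consider two trajectories of \eqref{eq:amp}, the second marked by primes. Choose scales $\eps_t\in(0,1]$ with bounded ratios $r_t=\eps_t/\eps_{t+1}$. A dot denotes the difference divided by the scale. Thus $\dot v^t=(v'^t-v^t)/\eps_t$, and likewise for $u^t,\rho_t,S_t$ and $p_t=(\nu_t,\beta_t)$, while $\dot w^t=(w'^t-w^t)/\eps_{t+1}$. Put $\zeta_t=\|P^\perp\dot v^t\|/\sqrt d$.

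Then $V^t=(v^t,\dot v^t)$ is a run with $q=2$. Its nonlinearity has components $\sh_1=h(\eta,u;p)$ and
\[
\sh_2=r\,\frac{h(\eta,u+\eps\dot u;p')-h(\eta,u;p)}\eps
=r\int_0^1(\dot u\,\partial_u+\dot p\cdot\nabla_p)h\big(\eta,u+x\eps\dot u;(1-x)p+xp'\big)\,dx .
\]
The integral is regular in the parameters $(p,p',\dot p,\eps,r)$, down to $\eps=0$. Writing $\partial_uh_i$ and $\partial_uh_i'$ for the derivatives along the two trajectories, the Jacobian is
\[
H_i^t=\begin{pmatrix}\partial_uh_i&0\\ r_t(\partial_uh_i'-\partial_uh_i)/\eps_t&r_t\,\partial_uh_i'\end{pmatrix}.
\]
Subtracting the two copies of \eqref{eq:amp} shows that the correction term is exactly the one in \eqref{eq:run}. As test functions we use \eqref{eq:tests} along each trajectory, their difference quotients written as integrals in the same way, and $\sh_2^2$.

\begin{lemma}\label{lem:pair}
Let $\rho_*=0$, or let $\rho_*=\pm\sqrt{\mu_\infty}$ when $\delta<\delta_\str$, and put $B_*=\cB(\rho_*^2)$. Let the pair be stable before $t$, where $t+1\le K$. Suppose that $(\rho_t,S_t)$ and $(\rho_t',S_t')$ are within $2\omega$ of $(\rho_*,1)$, and that either $\eps_t=1$ or $\|\dot v^t\|^2\le\omega d$. Then
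\begin{equation}\label{eq:pairH}
\max_i\|H_i^t\|\le K^8,\qquad\frac1d\sum_i(H_i^t)_{11}^2\le B_*+C\omega,\qquad\frac1d\sum_i(H_i^t)_{22}^2\le r_t^2(B_*+C\omega).
\end{equation}
If the pair is also stable before $t+1$ and $P_{t+1}=0$, then
\begin{equation}\label{eq:pair}
\begin{aligned}
|\dot S_{t+1}|+\big|\zeta_{t+1}^2-\|\dot w^t\|^2/d\big|&\le C\omega^5,\\
|\dot\rho_{t+1}-r_t\Phi'(\rho_*)\dot\rho_t|&\le C(\omega|\dot\rho_t|+|\dot S_t|+\omega^5),\\
\zeta_{t+1}&\le r_t(\sqrt{B_*}+C\omega)\zeta_t+C(|\dot\rho_t|+|\dot S_t|+\omega^2).
\end{aligned}
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:pair}. In every application $B_*\le1$ and $r_t^2B_*\le1$. So the steps governed by \eqref{eq:pairH} contribute a factor at most $(1+C\omega)^K\le2$ to $\fb_1^2$ and $\fb_2^2$. Any earlier steps will be governed by Lemma~\ref{lem:step}, and contribute a factor at most $K$. Then \eqref{eq:btri} gives $\fb\le K^{12}$. Thus stability propagates, and we may iterate \eqref{eq:pair} as long as the other hypotheses hold.

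\subsection{Analysis of Phase I}

Let $\tau_I=\inf\{t:|\rho_t|>\omega\}$. Since $\cB(\nu)\le1+C\nu$, condition \eqref{eq:hyp} holds for $t<\tau_I\wedge K$.

\begin{proposition}\label{prop:I}
For each integer $0\le t\le K$, the set of values $\rho_0$ with $\tau_I>t$ has diameter at most $4\omega\lambda^{1-t}$.
\end{proposition}

\begin{proof}
Take two such values $\rho_0<\rho_0'$, and set $\eps_s=\lambda^s(\rho_0'-\rho_0)/(4\lambda\omega)$. Then $\eps_0\le1$, $r_s=1/\lambda$, $\dot\rho_0=4\lambda\omega$ and $\zeta_0=\dot S_0=0$. We apply Lemma~\ref{lem:pair} with $\rho_*=0$, $B_*=1$ and $\Phi'(0)=\lambda$. We claim that for $s\le t$,
\[
\eps_s\le1,\qquad|\dot\rho_s-4\lambda\omega|\le Cs\omega^2\le\lambda\omega,\qquad\zeta_s\le C'\omega,\qquad|\dot S_s|\le C\omega^5 .
\]
Assume this at a time $s<t$. From $\eps_s\dot\rho_s=\rho_s'-\rho_s\le2\omega$ we get $\eps_s\le2/(3\lambda)$, so $\eps_{s+1}\le1$. Then \eqref{eq:pair} gives $\dot\rho_{s+1}=\dot\rho_s+O(\omega^2)$ and $\zeta_{s+1}\le(\lambda^{-1}+C\omega)\zeta_s+C\omega$. As $\lambda>1$, the induction closes for a large $C'$. The inequality $\eps_t\le1$ is the assertion.
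\end{proof}

\subsection{Analysis of Phase II}

Choose $c_\wk$ small, with $(2\lambda c_\wk)^2<1$, and with $(2\lambda c_\wk)^2<\mu_\infty$ if $\delta\le\delta_\str$.

\begin{proposition}\label{prop:II}
If $|\rho_0|\le\omega$ and $\tau_I\le K/2$, then
\[
\tau\le\tau_I+\frac{\log(1/\omega)}{\log\lambda}+C,\qquad|\rho_\tau|\le2\lambda c_\wk,
\]
and the products in \eqref{eq:hyp} with $s'\le\tau$ are at most $C$.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:step} gives $|\rho_{\tau_I}|\le2\lambda\omega$. While \eqref{eq:hyp} holds and $\omega<|\rho_t|<c_\wk$, it also gives
\[
\lambda(1-C\rho_t^2-\omega^3)|\rho_t|\le|\rho_{t+1}|\le2\lambda|\rho_t| .
\]
For small $c_\wk$ the factor on the left is at least $(1+\lambda)/2$. Geometric growth implies $\sum_{s\le t+1}\rho_s^2\le C$. So the products in \eqref{eq:hyp} stay below $C$, and the argument continues until time $\tau$. The same sum shows that the factors $1-C\rho_t^2-\omega^3$ have a product bounded below. This gives the bound on $\tau$.
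\end{proof}

\subsection{Analysis of Phase III}

In this subsection we assume $|\rho_0|\le\omega$ and $\tau\le C\log n$.

\subsubsection{Intermediate and critical regimes}

\begin{proposition}\label{prop:track}
If $\delta\le\delta_\str$, then for $\tau\le t\le K$ the sign of $\rho_t$ is constant, \eqref{eq:hyp} holds, and $|\rho_t^2-\mu_t|+|S_t-1|\le C\omega^3$.
\end{proposition}

\begin{proof}
The map $F$ is increasing and $F(\mu)>\mu$ on $(0,\mu_\infty)$. Hence $c_\wk^2\le\mu_t\uparrow\mu_\infty$. Let $\Delta_t=|\log(\rho_t^2/\mu_t)|$, so that $\Delta_\tau=0$. Suppose that $\Delta_s\le\omega^3$ for $\tau\le s\le t$. Then $\cB(\rho_s^2)\le1+C\omega^3$ by Lemma~\ref{lem:scalar}, so \eqref{eq:hyp} holds. The map $x\mapsto\log F(e^x)$ has derivative $\cB(e^x)$. Lemma~\ref{lem:step} therefore preserves the sign and gives
\[
\Delta_{t+1}\le(1+C\omega^3)\Delta_t+C\omega^4 .
\]
Summing yields $\Delta_{t+1}\le CK\omega^4\le\omega^3$.
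\end{proof}

\begin{proposition}\label{prop:conv}
If $\delta<\delta_\str$, then $|\mu_t-\mu_\infty|\le Ce^{-c(t-\tau)}$ and \eqref{eq:conv} holds.
\end{proposition}

\begin{proof}
The first claim follows from $\mu_\tau\ge c_\wk^2$, the monotonicity of $F$, and $F'(\mu_\infty)<1$. By Proposition~\ref{prop:track} there are $T_0\le C\log n$ and $\rho_*=\pm\sqrt{\mu_\infty}$ with $|\rho_t-\rho_*|\le\omega$ for $T_0-1\le t\le K$. Here $\Phi'(\rho_*)=B_*=F'(\mu_\infty)$. Fix $\gamma_0$ with $\sqrt{B_*}<\gamma_0<\gamma$. Write $\sz^t=(v^t,w^{t-1})$, so that \eqref{eq:amp} reads $\sz^{t+1}=\mathcal A(\sz^t)$ for a map $\mathcal A$ independent of $t$.

If $r_t=1/\gamma_0$, both $r_t\Phi'(\rho_*)$ and $r_t\sqrt{B_*}$ are less than one. So \eqref{eq:pair} has the following consequence, as long as both trajectories stay near $(\rho_*,1)$.
\begin{equation}\label{eq:trap}
\text{If $|\dot\rho_s|+|\dot S_s|+\zeta_s=O(\omega)$ and $r_t=1/\gamma_0$ for $t\ge s$, then $\|\dot\sz^t\|\le C\omega\sqrt d$ for $s<t\le K$.}
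\end{equation}

\emph{Step 1: the increments decay.} Let the second trajectory be the first one delayed by one step. In \eqref{eq:run} this is arranged by $v'^0=0$, $\beta_0'=0$, and the input $v^0$ at time $1$. Take $\eps_t=1$ at first. Lemma~\ref{lem:step} and \eqref{eq:btri} make the pair stable before $T_0$. For $t\ge T_0$ we have $|\dot\rho_t|+|\dot S_t|\le3\omega$, and \eqref{eq:pair} gives $\zeta_{t+1}\le\gamma_0\zeta_t+C\omega$. So $\zeta_{T_1}\le C\omega$ for some $T_1\le C\log n$. From then on take $\eps_t=\gamma_0^{t-T_1}$. By \eqref{eq:trap},
\begin{equation}\label{eq:incr}
\|\sz^t-\sz^{t-1}\|\le n^C\gamma_0^t,\qquad T_1<t\le K .
\end{equation}

\emph{Step 2: the Jacobian is small.} Let $T=\lceil\log^4n\rceil$ and $k=\lceil\log^2n\rceil$. Within distance $1/n$ of $\sz^T$, the truncation in $\nu$ is inactive and $\|g_\nu\|\ge c\sqrt d$. There $\mathcal A$ is smooth, with first and second derivatives bounded by some $L=n^C\ge n$. By \eqref{eq:incr}, the points $\sz^T,\dots,\sz^{T+2k}$ are within $n^C\gamma_0^T$ of each other.

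Let $(\mathsf a,\mathsf a')$ be a standard basis vector of $\R^d\times\R^n$. Let the second trajectory agree with the first before time $T$, and continue from
\[
\sz'^T=\sz^T+\eps(\mathsf a+X^\top\mathsf a',\mathsf a').
\]
Use the scales $\eps_t=\eps\gamma_0^{(t-T)_+}$. This pair is a run: add $\mathsf a_i'$ to $\sh_2$ at time $T-1$, and supply $\mathsf a$, the third column of $\Xi$, as an input at time $T$. It is stable before $T$, since its Jacobians are then scalar matrices. Also $\|\dot v^T\|\le K^2\le\omega\sqrt d$, so the hypothesis of \eqref{eq:trap} holds at $s=T$. For small enough $\eps$, continuity keeps the second trajectory within $2\omega$ of $(\rho_*,1)$ until time $T+k$. Thus $\|\sz'^{T+k}-\sz^{T+k}\|\le\eps\gamma_0^k\sqrt d$.

The event $\mathcal E$ serves all $\eps$, so we may let $\eps\to0$. The map $(\mathsf a,\mathsf a')\mapsto(\mathsf a+X^\top\mathsf a',\mathsf a')$ has an inverse of norm at most $1+K^2$. Hence
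\[
\|\nabla\mathcal A^k(\sz^T)\|\le n^2\gamma_0^k .
\]

\emph{Step 3: contraction.} Let $\mathbb B$ be the closed ball of radius $L^{-4k}$ around $\sz^T$. The first $k$ images of any point of $\mathbb B$ stay in the region where $\mathcal A$ is smooth. The chain rule gives $\|\nabla^2\mathcal A^k\|\le L^{3k}$ on $\mathbb B$. Therefore
\[
\|\nabla\mathcal A^k\|\le n^2\gamma_0^k+L^{-k}\le\gamma^k\le\tfrac12\qquad\text{on }\mathbb B.
\]
Since $T\gg k\log n$, the points $\sz^T,\dots,\sz^{T+2k}$ lie in the concentric ball of half the radius. So $\mathcal A^k$ maps $\mathbb B$ into itself and has a unique fixed point $\sz^\infty$ there. For $0\le l<k$ and $j\ge0$,
\[
\|\sz^{T+l+jk}-\sz^\infty\|\le2\gamma^{jk}\|\sz^{T+l+k}-\sz^{T+l}\|\le n^C\gamma^{T+l+jk}.
\]
Summing \eqref{eq:incr} covers the times between $T_1$ and $T$.
\end{proof}

\subsubsection{Strong recovery regime}

\begin{proposition}\label{prop:strong}
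If $\delta>\delta_\str$, then \eqref{eq:strong} holds.
\end{proposition}

\begin{proof}
Recall that $\delta/\delta_\str\le\Lambda\le\lambda^2$. While \eqref{eq:hyp} holds and $|\rho_t|\ge c_\wk$, Lemma~\ref{lem:step} gives
\[
a_\delta\rho_t^2\le\rho_{t+1}^2\le4\lambda^2\rho_t^2 .
\]
Since $\cB$ is bounded, both quantities in \eqref{eq:hyp} are at most $C^{t-\tau+1}$. This is below $K=n^\alpha$ for $t\le\tau+c\log n$, if $c$ is small. In this range $1-\corr(v^t,\theta)^2\le S_t/\rho_t^2\le2c_\wk^{-2}a_\delta^{-(t-\tau)}$.
\end{proof}

\subsection{Completing the proof of Theorem \ref{thm:main}}\label{sec:finish}

The variable $\rho_0$ has density at most $\sqrt d$ and is independent of $(X,v_\perp)$. Proposition~\ref{prop:I} gives
\[
\P(\mathcal E,\ \tau_I>t')\le C\sqrt d\,\omega\lambda^{-t'}\qquad\text{for integers }t'\le K.
\]
The bound is trivial for negative $t'$. Also $\P(|\rho_0|>\omega)\le n^{-11}$. For $t\le K/2$ take $t'=\lfloor t-\log(1/\omega)/\log\lambda-C\rfloor$. Proposition~\ref{prop:II} then gives \eqref{eq:tail}. For larger $t$, use the bound at $\lfloor K/2\rfloor$. In particular $\tau\le C\log n$ with probability $1-Cn^{-10}$, and Lemma~\ref{lem:step} bounds $S_\tau$.

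Proposition~\ref{prop:track} proves \eqref{eq:track} for $t\le K$, which settles the critical case. For $\delta<\delta_\str$, Proposition~\ref{prop:conv} shows that $\rho_t$, $S_t$ and $\mu_t$ move by less than $1/n$ after time $\lfloor K\rfloor$. So \eqref{eq:track} holds for all $t$. Proposition~\ref{prop:strong} is the last case. Corollary~\ref{cor} follows from the formula $\corr(v^t,\theta)^2=\rho_t^2/(\rho_t^2+S_t)$ and from \eqref{eq:strong} at $t=\tau+\lfloor c\log n\rfloor$. \qed

\appendix
\section{Proofs for Section \ref{sec:gen}}\label{app:gen}

Besides the Hoeffding and Hanson--Wright inequalities, we use two published results. In both, the $\xi_e$ are independent, standardized and bounded by $K$.

\medskip\noindent\textbf{Comparison with the free model.} Let $Y=Y_0+\sum_e\xi_eY_e$ with deterministic symmetric $N\times N$ coefficients. Let $Y_{\rm free}=Y_0\otimes1+\sum_eY_e\otimes s_e$, where $(s_e)$ is a free semicircular family with trace $\varphi$. Put
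\[
\varsigma^2=\Big\|\sum_eY_e^2\Big\|,\qquad v^2=\sup_{\|B\|_F\le1}\sum_e|\Tr Y_eB|^2,\qquad r=K\max_e\|Y_e\| .
\]
By the sharp matrix concentration theorem of \cite[Section 2]{BH}, with probability at least $1-2Ne^{-x}$ every eigenvalue of $Y$ is within
\begin{equation}\label{eq:free1}
C\big\{(v\varsigma)^{1/2}\log^{3/4}N+vx^{1/2}+r^{1/3}(\varsigma x)^{2/3}+rx\big\}
\end{equation}
of the spectrum of $Y_{\rm free}$. By the resolvent universality theorem of \cite[Section 2]{BH} and \cite[Theorem 2.8]{BBH}, for $\vartheta>0$,
\begin{equation}\label{eq:free2}
\big\|\E(Y-\mathrm i\vartheta)^{-1}-(\mathrm{id}\otimes\varphi)(Y_{\rm free}-\mathrm i\vartheta)^{-1}\big\|\le C\,\frac{r\varsigma^2+r^3\log N}{\vartheta^4}+\frac{v^2\varsigma^2}{\vartheta^5}.
\end{equation}

\noindent\textbf{Self-bounding functions} (\cite{Mau}; \cite[Theorem 6.19]{BLM13}). Let $f\ge0$ be a function of $(\xi_e)$, and let $f_e$ be its infimum over $\xi_e\in[-K,K]$. If $\sum_e(f-f_e)^2\le af+a'$ everywhere, then
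\begin{equation}\label{eq:self}
\P(f\ge\E f+x)\le\exp\Big(-\frac{x^2}{2a\E f+2a'+ax}\Big).
\end{equation}

\subsection{Proof of Lemma \ref{lem:unif}}

Fix $H\in\mathcal H$ for now. Let $\sH$ be the site-diagonal operator equal to $\sH_i$ at row sites and to $I_\ell$ at column sites. For $e=(i,j)$ let $A_e=d^{-1/2}(e_ie_j^\top+e_je_i^\top)\otimes I_\ell$, and put $\mathcal S(B)=\sum_eA_eBA_e$. If $B$ is site-diagonal, so is $\mathcal S(B)$. It equals $\frac1d\sum_jB_j$ at every row site and $\frac1d\sum_iB_i$ at every column site. Hence
\[
M=I+\mathcal S(\sH)\sH+\sum_e\xi_eE_e,\qquad E_e=-A_e\sH .
\]
The matrices $E_e$ have disjoint supports. Therefore
\begin{equation}\label{eq:Ee}
\|E_e\|_F^2\lesssim n^{-1},\qquad\sum_e|\Tr E_eB|^2\lesssim n^{-1}\|B\|_F^2,\qquad\Big\|\sum_eE_e^\top E_e\Big\|+\Big\|\sum_eE_eE_e^\top\Big\|\lesssim1 .
\end{equation}
We apply \eqref{eq:free1} and \eqref{eq:free2} to $Y=\left(\begin{smallmatrix}0&M\\M^\top&0\end{smallmatrix}\right)$. For this matrix $N\lesssim n$, $\varsigma\lesssim1$ and $v+r\lesssim n^{-1/2}$.

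\medskip\noindent\textbf{Step 1: the free model.} We factorize on Fock space, in the manner of \cite{Leh}. Write $s_e=l_e+l_e^*$ with creation operators satisfying $l_e^*l_{e'}=\mathbf 1_{e=e'}$, and put $L=\sum_eA_e\otimes l_e$. Then $L^*BL=\mathcal S(B)$, so
\[
M_{\rm free}=I-(L+L^*)\sH+\mathcal S(\sH)\sH=(I-L^*\sH)(I-L\sH).
\]
Every two factors of $L\sH$, or of $L^*\sH$, advance the time index by one. So their powers of order $2t+2$ vanish, and
\[
M_{\rm free}^{-1}=\sum_{k\le2t+1}(L\sH)^k\sum_{k'\le2t+1}(L^*\sH)^{k'} .
\]
Since $L^*$ annihilates the vacuum, $(\mathrm{id}\otimes\varphi)M_{\rm free}^{-1}=I$.

The operators $Q_k=((L\sH)^k)^*(L\sH)^k$ are site-diagonal and satisfy $Q_{k+1}=\sH^\top\mathcal S(Q_k)\sH$. Let $q_k$ be the common value of $Q_k$ at the column sites. Then $q_0=I$, $q_1=(|J|/d)I$ and $q_{k+2}=\frac1d\sum_i\sH_i^\top q_k\sH_i$. For $k\ge2$, the matrix $q_k$ is thus positive semidefinite and block diagonal in time, and each block has trace at most $(1+\delta)\fb(H)^2$. At a row site, $Q_{k+1}$ equals $\sH_i^\top q_k\sH_i$. So $\|(L\sH)^k\|\lesssim1$, uniformly in $k$.

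Likewise $Q_k'=(L^*\sH)^k((L^*\sH)^k)^*$ satisfies $Q_{k+1}'=\mathcal S(\sH Q_k'\sH^\top)$. Its column values obey $q'_{k+2}=\frac1d\sum_i\sH_iq_k'\sH_i^\top$, and the same bound follows. Hence $\|M_{\rm free}^{-1}\|\le K^{C_2}$ for some $C_2=C_2(D)$.

\medskip\noindent\textbf{Step 2: small singular values.} Put $\sigma=K^{-C_2-1}$, $B=M^\top M/\sigma^2$ and $f=\Tr e^{-B}$. With $x=10\log n$, the quantity \eqref{eq:free1} is $\lesssim n^{-1/6}$. So all singular values of $M$ exceed $K\sigma/2$ with probability at least $1-n^{-5}$. This gives $\E f\le1$.

Change $\xi_e$ by $\Delta$, where $|\Delta|\le2K$, and call the new values $B'$ and $f'$. The function $B\mapsto\Tr e^{-B}$ is convex, so
\[
f-f'\le\Tr[e^{-B}(B'-B)]=\sigma^{-2}\big(2\Delta\Tr[e^{-B}M^\top E_e]+\Delta^2\Tr[e^{-B}E_e^\top E_e]\big).
\]
By \eqref{eq:Ee},
\begin{gather*}
\sum_e\Tr[e^{-B}M^\top E_e]^2\lesssim n^{-1}\|Me^{-B}\|_F^2\le n^{-1}\sigma^2f,\\
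\sum_e\Tr[e^{-B}E_e^\top E_e]^2\le\max_e\|E_e\|_F^2\,\Tr\Big[e^{-B}\sum_eE_e^\top E_e\Big]\lesssim n^{-1}f .
\end{gather*}
Thus $\sum_e(f-f_e)^2\lesssim f/n$. By \eqref{eq:self}, $\P(f\ge1+x)\le\exp(-nx/K^C)$ for $x\ge1$.

The set $\mathcal H$ contains an $n^{-10}$-net, for the distance $\max_{i,s}\|H_i^s-\hat H_i^s\|$, with at most $\exp(nK^2)$ points. Take $x$ to be a large power of $K$. With probability $1-e^{-2n}$ we then have $f\lesssim1$ at every net point. At such a point, at most $e^4f$ singular values are at most $2\sigma$. Moving $H$ to its net point changes $M$ by at most $n^{-8}$ in norm. This proves the first claim for large $C_0$.

\medskip\noindent\textbf{Step 3: the partial trace.} Let $\vartheta=n^{-1/20}$. The lower left block of $\mathcal G=(Y-\mathrm i\vartheta)^{-1}$ is $R_\vartheta=M^\top(MM^\top+\vartheta^2)^{-1}$. Its free counterpart is within $\vartheta^2K^{3C_2}$ of $M_{\rm free}^{-1}$. So Step 1 and \eqref{eq:free2} give $\|\E\,\mathsf T(R_\vartheta)-I\|\lesssim n^{-1/10}$.

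An entry of $\mathsf T(R_\vartheta)$ has the form $\psi=\frac1d\Tr[O\mathcal G]$, with $\|O\|\le1$ and $\|O\|_F^2=d$. Its derivatives in $\xi_e$ are $-\frac1d\Tr[O\mathcal GY_e\mathcal G]$ and $\frac2d\Tr[O\mathcal GY_e\mathcal GY_e\mathcal G]$. By \eqref{eq:Ee}, everywhere,
\[
\sum_e|\partial_e\psi|^2\lesssim\vartheta^{-4}n^{-2},\qquad|\partial_e^2\psi|\lesssim\vartheta^{-3}n^{-2}.
\]
By Taylor's formula, \eqref{eq:self} applies to $\vartheta^{-1}\pm\psi$ with $a=0$ and $a'\lesssim\vartheta^{-6}n^{-2}$. Hence
\[
\P(|\psi-\E\psi|>n^{-1/10})\le2\exp(-n^{3/2}/K^C).
\]
This survives the union bound over the net. The estimate extends to all of $\mathcal H$, because $\mathcal G$ is $\vartheta^{-2}$-Lipschitz in $M$. Finally, by Step 2, $R-R_\vartheta$ is the sum of a matrix of norm at most $\vartheta^2K^{3C_0}$ and a matrix of rank at most $K^{C_0}$ and norm at most $1/\vartheta$. Therefore $\|\mathsf T(R-R_\vartheta)\|\lesssim\vartheta^2+1/(n\vartheta)\lesssim n^{-1/10}$. \qed

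\subsection{Proof of Theorem \ref{thm:gen}}

Partition $[n]$ into blocks of size between $b$ and $2b$, where $b=\lceil n^{1/20}\rceil$. Fix a block $I$ and let $J=[n]\setminus I$. For a run and a time $t$, write
\[
u_i=(U_i^0,\dots,U_i^t),\quad v_j=(V_j^0,\dots,V_j^t),\quad\sw_i=(0,W_i^0,\dots,W_i^{t-1}),\quad z_t=\big((u_i)_{i\in J},(v_j)_{j\le d}\big).
\]
Let $\sx_i:\R^\ell\to\mathcal Z$ have the block $X_{ij}I_\ell$ at column site $j$ and vanish at the row sites. Let $\Gamma$ have the blocks $\Gamma_s$ in positions $(s+1,s)$. Up to time $t$, the recursion \eqref{eq:run} reads
\begin{equation}\label{eq:st}
u_i=\sx_i^\top z_t-\sw_i,\qquad v_j=\sum_{i\in J}X_{ij}\sw_i-\Gamma v_j+\big((\Xi P_s)_j\big)_{s\le t}+(a_t)_j,\qquad a_t=\sum_{i\in I}\sx_i\sw_i .
\end{equation}

\noindent\textbf{Step 1: lists of candidates.} We construct finite lists $\mathcal L_t$ of pairs $(\hat z,R)$ using only the rows in $J$. All nets have mesh $n^{-10}$. The list $\mathcal L_0$ consists of the vectors $\hat z=(X_J\Xi\hat P_0,\Xi\hat P_0)$, with $\hat P_0$ in a net, each paired with the identity operator. An element of $\mathcal L_t$ is produced by three choices.

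First choose $(z^\circ,R^\circ)\in\mathcal L_{t-1}$, and extend $z^\circ=(u^\circ,v^\circ)$ by zero at time $t$.

Next choose net points $\hat p_s,\hat\Gamma_s$ for $s<t$, with $\|\hat\Gamma_s\|\le\delta K^D$, and $\hat P_s$ for $s\le t$. For $i\in J$, evaluating $\sh$ and its Jacobian at $u_i^\circ$ with the parameters $\hat p_s$ defines $\hat\sw_i$ and an array $\hat H$. Let $\hat\sH_i$ and $\bar\sH$ be the matrices associated with $\hat H$. In the equations \eqref{eq:st} for $i\in J$ and $j\le d$, substitute
\begin{equation}\label{eq:subst}
\sw_i\to\hat\sw_i+\hat\sH_i(u_i-u_i^\circ),\qquad\Gamma v_j\to\bar\sH v_j+(\hat\Gamma-\bar\sH)v_j^\circ,\qquad P_s\to\hat P_s .
\end{equation}
They become $M(\hat H)z_t=\hat y+a_t$, where $\hat y$ is determined by the choices. Discard the choices if $M(\hat H)$ fails the conclusions of Lemma~\ref{lem:unif}. Otherwise let $R$ be its truncated inverse. Then $\|R\|\le K^{C_0}$, and $\Pi=\mathrm{Id}-RM(\hat H)$ is an orthogonal projection of rank at most $K^{C_0}$.

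Finally choose $\pi$ in a net of the ball of radius $n$ in the range of $\Pi$. Put $(R\hat y+\pi,R)$ in $\mathcal L_t$.

Each time step adds at most $C(K+K^{C_0})\log n$ to the logarithm of the size. So $\log|\mathcal L_t|\lesssim1$ for $t\le K$.

\medskip\noindent\textbf{Step 2: the event.} We require $\|X\|\vee\|\eta\|_\infty\le K^2$, and the event of Lemma~\ref{lem:unif} for every block and every $t\le K$. Now condition on the rows in $J$. By the Hoeffding and Hanson--Wright inequalities and a union bound, the following hold with probability $1-e^{-K^2}$. For all $t\le K$, $(\hat z,R)\in\mathcal L_t$ and $i,i'\in I$,
\begin{equation}\label{eq:HW}
\|R\sx_i\|_{\max}\lesssim n^{-1/2},\qquad\|\sx_i^\top R\sx_{i'}-\mathbf 1_{i=i'}\mathsf T(R)\|\lesssim n^{-1/2},\qquad|x_i^\top\hat V^te_a|\le K^{C_1}\frac{\|\hat V^te_a\|}{\sqrt d}.
\end{equation}
Here $\|\cdot\|_{\max}$ is the largest absolute entry, and $\hat V^s$ is the column part of $\hat z$ at time $s$. The exponent $C_1$ is fixed by the size of the lists alone.

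We also need a law of large numbers. Let $\psi_i$ be one of the following functions of $(x,\eta,u_-,u;p)$, where $x$ stands for a row:
\[
\phi_{t,i}(\eta,u;p),\qquad\nabla_u\sh_{t-1,i}(\eta,u_-;p),\qquad\sh_{t-1,i}(\eta,u_-;p)\ \text{ times }\ \eta,\ u^\top\text{ or }\sqrt d\,x_j .
\]
For $t=0$ only the first is used. Evaluate $\psi_i$ at $(x_i,\,x_i^\top\theta,\,(\hat V^{t-1})^\top x_i,\,(\hat V^t)^\top x_i)$, for a candidate with $\|\hat z\|\lesssim\sqrt n$. These variables are conditionally independent for $i\in I$. Their arguments are sub-Gaussian with parameter $\lesssim1$. Truncate the arguments at a large power of $K$ and apply Hoeffding's inequality. With probability $1-e^{-K^2}$,
\begin{equation}\label{eq:block}
\Big\|\frac1{|I|}\sum_{i\in I}\big(\psi_i-\E[\psi_i\mid X_J]\big)\Big\|\lesssim b^{-1/2}\le n^{-1/40},
\end{equation}
simultaneously for all such candidates, all $j$, and all $p$ in a net. The intersection of these events over all blocks has probability at least $1-e^{-K}$. The rest of the proof is deterministic.

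\medskip\noindent\textbf{Step 3: some candidate is accurate.} Consider a run that is stable before $t$. We prove by induction on $t$ that (i) holds, that
\begin{equation}\label{eq:deloc}
\iota_t:=\max_j\|V_j^t\|/\sqrt d\le n^{-\kappa/2},
\end{equation}
and that for every block some $(\hat z,R)\in\mathcal L_t$ satisfies
\begin{equation}\label{eq:rep}
\|z_t-\hat z-Ra_t\|\le n^{-1/4}.
\end{equation}
These three bounds do not depend on $t$, so the exponents hidden in $\lesssim$ do not grow along the induction. For $t=0$ we have $a_0=0$, and \eqref{eq:deloc} and \eqref{eq:rep} are immediate.

Let $t\ge1$. Stability and (i) at earlier times give $\|U_i^s\|+\|W_i^s\|\lesssim1$ for $s<t$ and all $i$. Hence $\|z_t\|\lesssim\sqrt n$ and $\|a_t\|\lesssim b$. Choose $(z^\circ,R^\circ)$ as in \eqref{eq:rep} at time $t-1$, and choose the net points nearest to the true $p_s,\Gamma_s,P_s$. By \eqref{eq:HW}, $\|R^\circ a_{t-1}\|_\infty\lesssim bn^{-1/2}$, and also $\|R^\circ a_{t-1}\|\lesssim b$. So $\Delta=z_{t-1}-z^\circ$ satisfies
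\[
\|\Delta\|\lesssim b,\qquad\|\Delta\|_\infty\lesssim n^{-1/4},\qquad\|\Delta\|_4^2\lesssim b^2n^{-1/2}.
\]
In particular $\|\hat H_i^s-H_i^s\|\lesssim n^{-1/4}$. Deleting rows does not increase $\fb$, so \eqref{eq:bpert} shows that $\hat H\in\mathcal H$. These choices are therefore not discarded.

The first two substitutions in \eqref{eq:subst} involve only times $s<t$. By Taylor's formula, the first has total Euclidean error $\lesssim\|\Delta\|_4^2+n^{-9}$. The error of the second is $(\Gamma-\bar\sH)(v_j-v_j^\circ)+(\Gamma-\hat\Gamma)v_j^\circ$, and
\[
\|\Gamma-\bar\sH\|\lesssim b/n+\|\Delta\|/\sqrt n\lesssim bn^{-1/2}.
\]
Thus $\|M(\hat H)z_t-\hat y-a_t\|\lesssim b^2n^{-1/2}\lesssim n^{-2/5}$. Now write $z_t=RM(\hat H)z_t+\Pi z_t$, and choose $\pi$ nearest to $\Pi z_t$. The error in \eqref{eq:rep} is then $\lesssim n^{-2/5}$, which is below $n^{-1/4}$ for small $\alpha$.

\medskip\noindent\textbf{Step 4: the Onsager term cancels.} Let $i\in I$, and insert \eqref{eq:rep} into the first equation of \eqref{eq:st}. By \eqref{eq:HW} and Lemma~\ref{lem:unif},
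\[
\|\sx_i^\top Ra_t-\sw_i\|\lesssim n^{-1/10}+bn^{-1/2}.
\]
Hence, for $s\le t$,
\[
\|U_i^s-(\hat V^s)^\top x_i\|\lesssim n^{-1/10},\qquad\|V^s-\hat V^s\|_F\lesssim b .
\]
With the last bound in \eqref{eq:HW}, this proves (i).

Let $\tilde\E$ denote expectation over an independent copy $\tilde x_i$ of the row $x_i$, with the run held fixed. In \eqref{eq:block}, replace $(\hat V^s)^\top x_i$ by $U_i^s$ in the sample average. Replace $\hat V^s$ by $V^s$ in the expectation, and the net point by any $p$. These changes cost $\lesssim n^{-1/10}$. Averaging over the blocks gives
\begin{equation}\label{eq:lln}
\Big\|\frac1n\sum_i\psi_i(x_i,\eta_i,U_i^{t-1},U_i^t)-\frac1n\sum_i\tilde\E\,\psi_i\big(\tilde x_i,\tilde x_i^\top\theta,(V^{t-1})^\top\tilde x_i,(V^t)^\top\tilde x_i\big)\Big\|\lesssim n^{-1/40}.
\end{equation}

\noindent\textbf{Step 5: delocalization and Gaussian replacement.} For $t\ge1$,
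\[
\frac{V_j^t}{\sqrt d}=\frac1d\sum_i\xi_{ij}W_i^{t-1}-\Gamma_{t-1}\frac{V_j^{t-1}}{\sqrt d}+\frac{(\Xi P_t)_j}{\sqrt d}.
\]
A Taylor expansion of $\sh=\sh_{t-1,i}$ in the single variable $\tilde\xi_{ij}$ gives
\[
\Big\|\tilde\E[\tilde\xi_{ij}\sh]-\tilde\E[\nabla_u\sh]\frac{V_j^{t-1}}{\sqrt d}\Big\|\lesssim\frac{|\theta_j|}{\sqrt d}+\iota_{t-1}^2\lesssim n^{-\kappa}.
\]
Apply \eqref{eq:lln} to $\sqrt d\,x_j\sh$ and to $\nabla_u\sh$. The two terms containing $V_j^{t-1}$ cancel, and $\iota_t\lesssim n^{-\kappa}+n^{-1/40}\lesssim n^{-\kappa}$. This proves \eqref{eq:deloc} and closes the induction.

Now let $\psi_i$ be one of the functions that depend only on $(\eta,u_-,u)$. Replace the entries of $\tilde x_i$ by Gaussians, one at a time. By a third order Taylor expansion, the expectation in \eqref{eq:lln} changes by
\[
\lesssim d^{-3/2}\sum_j\|(\theta_j,V_j^{t-1},V_j^t)\|^3\lesssim n^{-\kappa/2}.
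\]
Taking $\psi=\phi$ proves (ii).

\medskip\noindent\textbf{Step 6: the covariance.} Let $t\ge1$ and $P_t=0$. Abbreviate $V=V^t$, $V_-=V^{t-1}$, $W=W^{t-1}$ and $\varrho=V^\top\theta/d$. Let $\chi=\frac1d\sum_i\E\,\partial_\eta\sh_{t-1,i}$, with Gaussian arguments as in Step 5. Write $\approx$ for equality up to $\lesssim n^{-\kappa/2}$. Step 5 and Gaussian integration by parts give
\[
\frac{W^\top\eta}d\approx\chi+\Gamma_{t-1}\frac{V_-^\top\theta}d,\qquad\frac{W^\top U^t}d\approx\chi\varrho^\top+\Gamma_{t-1}\frac{V_-^\top V}d .
\]
The recursion says that $V^\top=W^\top X-\Gamma_{t-1}V_-^\top$ and $XV=U^t+W$. Multiplying the first identity by $\theta/d$ gives $\varrho\approx\chi$. Multiplying it by $V/d$ gives $V^\top V/d\approx W^\top W/d+\varrho\varrho^\top$. This is (iii). \qed

\section{Proofs for Section \ref{sec:proof}}\label{app:pr}

\subsection{Proof of Lemma \ref{lem:scalar}}\label{app:scalar}

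By symmetry and continuity we may take $\rho>0$. Let $\nu=\rho^2$, $U=\rho G+Z$ and $Y=\rho GU$.

\medskip\noindent\textbf{The identities.} These are due to \cite{CSX}, and we recall the argument. Given $(U,G^2)$, the variable $G$ has mean $G\tanh Y$ and variance $\mathsf V=G^2\sech^2Y$. Thus
\[
\rho g=(1+\nu)G\tanh Y-\rho U=\E[G-\rho Z\mid U,G^2].
\]
Expanding the square gives the first identity in \eqref{eq:bayes}. Integration by parts gives $\E[Gg-\rho\partial_ug]=\E[(G-\rho Z)g]=\rho\E g^2$, which is the second. For the third, use $\partial_ug=(1+\nu)\mathsf V-1$ and $m=1-\E\mathsf V$, together with the formula $m'=\E\mathsf V^2$ of \cite{GWSV}, applied conditionally on $G^2$.

The identities show that $\Lambda$ and $\cB$ are smooth and positive, with $\Lambda(0)=2\delta$ and $\cB(0)=1$. Comparing the posterior mean with $|G|\operatorname{sign}U$ gives $\E[\mathsf V\mid G^2]\le4G^2e^{-\nu G^2/2}$. Since $\mathsf V\le G^2$,
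\[
\E\mathsf V\le4(1+\nu)^{-3/2},\qquad\E\mathsf V^2\le12(1+\nu)^{-5/2}.
\]
So $F'$ is bounded, and $\Lambda/\delta=(1+1/\nu)(1-(1+\nu)\E\mathsf V)\to1$ as $\nu\to\infty$. Restricting to $\rho|G|\le1$ and $|Z|\le1$ gives $\E\mathsf V\ge c\nu^{-3/2}$ for $\nu\ge1$. Hence $\Lambda<\delta$ for large $\nu$. So $\Lambda$ attains a positive minimum, which is $\delta/\delta_\str$ by definition, and $\cB$ is bounded.

\medskip\noindent\textbf{An integral formula.} Put $A=\sqrt{1+\nu}\,G$ and $k=\sqrt{1+1/\nu}$. Then $Y=AU/k$, and the density of $(A,U)$ is proportional to $\exp(-A^2/2-U^2/2+Y)$. Let $\mathcal D=1+\frac d{dy}$. Integration by parts in $A$ and in $U$ gives, for functions $\psi$ evaluated at $Y$,
\[
\E[A^2\psi]=\E[\mathcal D(y\psi)],\qquad k^2\E[Y\psi]=\E[A^2\mathcal D\psi].
\]
Write $\st=\tanh y$ and $\sq=\sech^2y$. Flipping the sign of $U$ shows that an odd function of $Y$ may be multiplied by $\st$ in these expectations without changing them. In particular $\E[A^2\st/Y]=\E[\st+\sq]=\E[\st^2+\sq]=1$. Therefore
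\[
\frac\Lambda\delta=k^2\E\Big[A^2\Big(\frac\st Y-\sq\Big)\Big]=k^2\E\Big[Y\Big(\frac\st Y-\sq+2\sq\st\Big)\Big]=\E\Big[A^2\,\mathcal D\Big(\frac\st y-\sq+2\sq\st\Big)\Big].
\]
The last function has even part $\st/y+\sq-6\sq\st^2$ and odd part $4\sq\st+\sq/y-\st/y^2$. Multiplying the odd part by $\st$ yields
\begin{equation}\label{eq:Q}
\frac{\Lambda(\nu)}\delta=\E\Big[A^2\,\frac{\tanh Y}Y\,Q(Y)\Big],\qquad Q(y)=1-\frac\st y+\sq\Big(1+\frac y\st-2y\st\Big).
\end{equation}

\noindent\textbf{The shape of $Q$.} We have $Q(0)=2$ and $Q(\infty)=1$. Differentiation gives
\[
\frac{Q'(y)}{y\,\sq}=\frac{\sinh y\cosh y-y}{y^3}+\frac{(y\coth y)'}y-\frac{4\st}y+6\st^2-4 .
\]
The terms $-4\st/y$ and $6\st^2$ increase on $(0,\infty)$. The first term is the series $\frac23+\frac2{15}y^2+\cdots$ with positive coefficients, so its derivative in $y^2$ is at least $\frac6{45}$. The second term equals $\sum_{j\ge1}4\pi^2j^2/(y^2+\pi^2j^2)^2$, whose derivative in $y^2$ is at least $-8\sum_j(\pi j)^{-4}=-\frac4{45}$. So the right side increases strictly, from $-20/3$ to $\infty$. Hence $Q$ first decreases strictly and then increases strictly. In particular $Q\le2$, and \eqref{eq:Q} gives $\Lambda\le2\delta$.

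\medskip\noindent\textbf{Counting solutions.} Fix a level $l$, and change variables in \eqref{eq:Q} to $x=|A|/k$ and $y=|Y|$. For a smooth positive function $c(\nu)$,
\[
\frac{\Lambda(\nu)}\delta-l=c(\nu)\int_0^\infty xe^{-k^2x^2/2}\int_0^\infty e^{-y^2/(2x^2)}\,\frac{\sinh y}y\,\big(Q(y)-l\big)\,dy\,dx .
\]
We use Descartes' rule for Laplace transforms \cite{PS}: in its open half-line of convergence, the transform of a nonzero function with $j$ sign changes has at most $j$ zeros, counted with multiplicity. The function $Q-l$ changes sign at most twice. The inner integral is a Laplace transform in $1/x^2$, so it has at most two zeros. The outer integral is a Laplace transform in $k^2=1+1/\nu$. Thus \emph{$\Lambda$ takes each value at most twice on $(0,\infty)$, counted with multiplicity.}

Let $1/2<\delta\le\delta_\str$. Then $\Lambda(0)>1\ge\min\Lambda$, so $\Lambda-1$ has a first zero $\mu_\infty$. Suppose that $\Lambda(\nu_1)<\Lambda(\nu_2)$ for some $0<\nu_1<\nu_2<\mu_\infty$. A value strictly between these two is then taken in each of $(0,\nu_1)$, $(\nu_1,\nu_2)$ and $(\nu_2,\mu_\infty)$, which is impossible. Hence $\Lambda'\le0$ and $\cB=1+\nu\Lambda'/\Lambda\le1$ on $[0,\mu_\infty]$.

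If $\Lambda'(\mu_\infty)=0$, then $\mu_\infty$ is a zero of $\Lambda-1$ of multiplicity exactly two, and there is no other zero. So $\Lambda\ge1$ everywhere, which forces $\delta=\delta_\str$. For $\delta<\delta_\str$ we therefore have $F'(\mu_\infty)=\cB(\mu_\infty)<1$. \qed

\subsection{Proof of Lemma \ref{lem:pair}}\label{app:pair}

We drop the index $t$. Put $x=(\rho,S,\nu)$, $x'=(\rho',S',\nu')$ and $x_*=(\rho_*,1,\rho_*^2)$. Under either hypothesis $\|\dot v\|\le C\sqrt d$, and $|\dot\rho|+|\dot S|\le C\|\dot v\|/\sqrt d$. Apply Theorem~\ref{thm:gen}(ii) to a function $\phi$ from \eqref{eq:tests} and to its difference quotient. This gives
\begin{equation}\label{eq:diff}
\av\phi=\bar\phi(x)+O(\omega^5),\qquad\av\phi'-\av\phi=\bar\phi(x')-\bar\phi(x)+O(\eps\omega^5).
\end{equation}

\noindent\textbf{The parameters.} We use \eqref{eq:diff} first for $\phi=u^2$, which does not involve $\nu$. It shows that $x$ and $x'$ are within $C\omega$ of $x_*$, and that
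\begin{equation}\label{eq:nudot}
\dot\nu=2\rho_*\dot\rho+O(\omega|\dot\rho|+|\dot S|+\omega^5).
\end{equation}
Indeed, the truncation in $\nu$ is inactive if $\rho_*\ne0$. If $\rho_*=0$, it suffices that the truncation is $1$-Lipschitz. So $\dot\nu$ is bounded, and \eqref{eq:diff} applies to the other test functions. The case $\phi=g_\nu^2$ shows that $\beta$ and $\beta'$ equal $\Lambda(\rho_*^2)^{-1/2}+O(\omega)$, and that
\[
\|\dot p\|\le C(|\dot\rho|+|\dot S|+\omega^5).
\]

\noindent\textbf{The Jacobians.} The case $\phi=(\partial_ug_\nu)^2$ gives the two averages in \eqref{eq:pairH}. The diagonal entries are at most $C(1+\eta_i^2)\le CK^4$. If $\eps=1$, so is the off-diagonal entry. Otherwise, the mean value theorem and Theorem~\ref{thm:gen}(i) bound that entry by $K^C(|\dot u_i|+\|\dot p\|)\le K^C\sqrt\omega\le1$.

\medskip\noindent\textbf{The overlap.} The right side of \eqref{eq:exact} is a smooth function of $\rho$ and three averages, and its denominator is bounded below. By \eqref{eq:diff} and $\|x'-x\|\le C\eps$,
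\[
\rho'_{t+1}-\rho_{t+1}=\Psi(x')-\Psi(x)+O(\eps\omega^5).
\]
On the segment from $x$ to $x'$ we have $\nabla\Psi=\nabla\Psi(x_*)+O(\omega)$. By \eqref{eq:Psi}, $(\partial_\rho+2\rho_*\partial_\nu)\Psi(x_*)=\Phi'(\rho_*)$. Together with \eqref{eq:nudot}, this proves the second line of \eqref{eq:pair}.

\medskip\noindent\textbf{The orthogonal part.} By Theorem~\ref{thm:gen}(iii), the Gram matrices of $P^\perp(v^{t+1},\dot v^{t+1})$ and $(w^t,\dot w^t)$ differ by at most $d\omega^5$. Since $\|w'^t\|=\|w^t\|$, we have $2\av{w^t,\dot w^t}+\eps_{t+1}\|\dot w^t\|^2=0$. The same combination for $P^\perp(v^{t+1},\dot v^{t+1})$ equals $d\dot S_{t+1}$. This proves the first line of \eqref{eq:pair}.

Theorem~\ref{thm:gen}(ii) for $\sh_2^2$ gives
\[
\frac{\|\dot w^t\|^2}d=\frac{r^2\delta}{\eps^2}\,\E\big[h(G,\rho'G+Y';p')-h(G,\rho G+Y;p)\big]^2+O(\omega^5).
\]
Here $(Y,Y')$ is centered Gaussian and independent of $G$, with variances $S,S'$ and $\E(Y'-Y)^2=\eps^2\zeta^2$. Let $Y''=\sqrt{S/S'}\,Y'$. Replacing $(\rho',p',Y')$ by $(\rho,p,Y'')$ changes the first term in the bracket by at most $C\eps(|\dot\rho|+|\dot S|+\omega^5)$ in $L^2$. Also $\|Y''-Y\|_{L^2}\le\eps(\zeta+C|\dot S|)$.

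Centered jointly Gaussian variables of equal variance satisfy
\[
\E\big(f(Y'')-f(Y)\big)^2\le\E f'(Y)^2\cdot\E(Y''-Y)^2 .
\]
This follows from the Hermite expansion and the inequality $1-a^j\le j(1-a)$ for $|a|\le1$. Apply it conditionally on $G$, and use $\delta\E(\partial_uh)^2=B_*+O(\omega)$. Taking square roots gives the third line of \eqref{eq:pair}. \qed

\end{document}
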